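# THE SAMPLE COMPLEXITY OF LEARNING THE LATENT PART OF A BOLLOBÁS-RIORDAN GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A first-order vector autoregression runs on a Bollobás-Riordan graph with $N$ nodes and attachment parameter $\eta$, and each node is probed independently with an arbitrary fixed probability. The connections among the probed nodes are known to be learnable. We ask how many time samples are needed to learn the whole graph, latent nodes included, and we answer the question for Laplacian weights and Gaussian inputs. For $\eta\ge3$, exact recovery requires $N^{2\log_\eta\log N}$ samples, up to a factor polynomial in $N$. For $\eta\ge2$ and $N^\kappa$ samples, with $\kappa$ ranging from $11$ up to a constant below the threshold exponent, the smallest achievable fraction of lost nodes is $\exp(-\Theta(\eta^{\kappa/2}))$. The superpolynomial cost of exact recovery depends on the combination policy: with Metropolis weights and $\eta\ge3$, $N^{12}$ samples suffice. The estimators run in time polynomial in the size of the data, and their guarantees hold for non-Gaussian inputs with a finite fourth moment.

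***Index Terms***— Graph learning, latent nodes, sample complexity, preferential attachment, partial observability.

## 1. INTRODUCTION AND MOTIVATION

Let $\mathcal G$ be a graph on $N$ nodes, and let $A$ be a combination matrix whose off-diagonal entries are positive exactly on the edges of $\mathcal G$. The vector of node signals evolves as
$$y_i=Ay_{i-1}+x_i,\qquad y_0=0. \tag{1}$$
The inputs $x_{k,i}$ are i.i.d. over nodes and time, with zero mean, unit variance and finite fourth moment. Each node belongs to the probed set $\mathcal S$ independently with a fixed probability $\xi\in(0,1)$, and the other nodes are *latent*. The graph, the set $\mathcal S$ and the inputs are independent. An estimator sees $y_{k,i}$ for $k\in\mathcal S$ and $1\le i\le T$.

Cirillo, Matta and Sayed [1] showed that the subgraph induced by $\mathcal S$ can be learned when $\mathcal G$ is a Bollobás-Riordan (BR) graph. In their analysis the latent nodes are a disturbance. However, the probed subgraph contains only about a fraction $\xi^2$ of the edges, and it misses any given hub with probability $1-\xi$. We therefore study the problem of learning all of $\mathcal G$.

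Latent nodes carry no labels, so errors are measured up to relabeling. For two graphs whose node sets contain $\mathcal S$, the *loss* $\mathcal L(\widehat{\mathcal G},\mathcal G)$ is the least $m$ such that, after deleting at most $m$ latent nodes from each graph, the two become isomorphic through a map that is the identity on $\mathcal S$. If there is no such $m$, the loss is infinite. Zero loss means exact recovery. Composing isomorphisms shows that $\mathcal L$ satisfies the triangle inequality.

Our results follow one principle. Under the Laplacian policy, each additional factor $N^2$ in the number of samples lets an estimator see one hop farther into the latent network, and no estimator can do better. The fraction of nodes that lie $h$ hops away from every probe decays like $\exp(-\Theta(\eta^h))$. Hence polynomially many samples recover all but an arbitrarily small fraction of the graph, while the last nodes, at depth about $\log_\eta\log N$, require superpolynomially many. Under the Metropolis policy this barrier disappears.

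### 1.1. Related Work

Recovery of the probed subgraph was established for Erdős-Rényi graphs in [3, 4] and for BR graphs in [1, 2]; see [5] for a survey. For BR graphs, an almost linear number of samples suffices for that task [2]. For symmetric $A$, a difference of two lagged covariances gives an unbiased estimate of the probed block of $A$ [6], and similar differences are used in [7]. We apply this known device to the powers of $A$.

Several works reconstruct hidden nodes under other assumptions. In [8], the hidden nodes have short memory and share no observed neighbor. In [9], a graph satisfying a two-points condition is determined from exact boundary spectral data. Latent graphical models of large girth are learned in [10], at a cost exponential in the depth of the hidden nodes, a parameter that comes from phylogenetics [11].

The closest work on random graphs is [12], which treats sparse Erdős-Rényi graphs with a sublinear number of participants. It obtains approximate recovery from shortest-path lengths, and consistent recovery of a minimal representation when second-shortest paths are also measured. It also suggests extending the method to scale-free graphs. BR graphs contain many short cycles through their hubs, and exact recovery requires every one of them to be resolved. We do this by selecting the maximal elements in a family of lower bounds on distance vectors.

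Some ingredients are borrowed. Representing a node by its distances to the probes is standard in inverse problems [9], and our candidate vectors are in the spirit of the tight span of a metric [13]. Accessing a node through an observed node that has no other hidden neighbor is the propagation rule of [14]. The trees in our converse resemble the minimally connected neighborhoods used to bound diameters in [15].

**Notation.** We write $[A]_{\mathcal S}$ for the principal submatrix indexed by $\mathcal S$, $\|\cdot\|$ for the operator norm, and $\delta(p,q)$ for the distance in $\mathcal G$. Logarithms without a base are natural. "With high probability" (w.h.p.) refers to $N\to\infty$ with all model parameters fixed. The positive constants $c,C$ do not depend on $N$ and may change from line to line.

## 2. BOLLOBÁS-RIORDAN MODEL

The BR multigraph is grown one node at a time. Node $k$ sends out $\eta$ edges in succession. Each edge ends at a node in $\{1,\dots,k\}$ chosen with probability proportional to its current degree. Loops count twice, and the edge being placed already counts once at $k$. Removing loops and merging parallel edges gives $\mathcal G$, with adjacency entries $g_{k\ell}$, degrees $d_k$ and maximum degree $d_{\max}$.

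Fix $0<\rho<1$ and $0<\lambda\le1$. For $k\ne\ell$, the *Laplacian* and *Metropolis* policies are, respectively,
$$a_{k\ell}=\mu\,g_{k\ell}\ \ \text{with}\ \ \mu=\frac{\rho\lambda}{d_{\max}},\qquad\qquad a_{k\ell}=\frac{\rho}{\max\{d_k,d_\ell\}}\ \text{ on edges, and } 0 \text{ otherwise}. \tag{2}$$
In both cases $a_{kk}=\rho-\sum_{\ell\ne k}a_{k\ell}$. Thus $A$ is symmetric and nonnegative, its rows sum to $\rho$, and $\|A\|=\rho$.

We use the following equivalent construction, due to Bollobás and Riordan [16]. Let $E_1,E_2,\dots$ be independent standard exponential variables, and put $\Gamma_j=E_1+\dots+E_j$ and $\Gamma_0=0$. Node $k$ owns the interval $(\sqrt{\Gamma_{\eta(k-1)}},\sqrt{\Gamma_{\eta k}}]$, whose length we call $w_k$. It sends the edges numbered $\eta(k-1)+1,\dots,\eta k$. Given $\Gamma$, the edges are independent, and edge $j$ ends at the owner of a uniform point of $(0,\sqrt{\Gamma_j}]$. (In [16] all the points are rescaled by a common factor, which has no effect.)

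By union bounds and the strong law of large numbers, w.h.p.
$$\begin{gathered}E_j\le3\log N\ \text{ and }\ \Gamma_j\ge j/\log N\quad(j\le\eta N),\\ E_j\ge N^{-1/10}\quad(j\le\eta N^{1/20}),\qquad \Gamma_j=(1+o(1))j\quad\text{uniformly for } j\ge N/4.\end{gathered} \tag{3}$$
We work conditionally on such a $\Gamma$. Put $\beta=3\eta^{3/2}\log^2N$. For $\ell\le k$, (3) gives
$$w_\ell\le\frac{3\sqrt\eta\,(\log N)^{3/2}}{\sqrt\ell},\qquad \mathbb P[\text{a given edge of $k$ ends at $\ell$}]\le\frac{\beta}{\eta\sqrt{k\ell}}. \tag{4}$$

Call $\ell>N/2$ *plain* if $\Gamma_{\eta\ell}-\Gamma_{\eta(\ell-1)}\in[1,2]$. Before the conditioning, these are independent events of constant probability. For a plain node $\ell$ and any $k>\ell$,
$$\frac1{3\eta N}\le\mathbb P[\text{a given edge of $k$ ends at $\ell$}]\le\frac3{\eta N}, \tag{5}$$
and the upper bound also holds for $k=\ell$.

Call a node $k$ *old* if $k\le N^{1/20}$, and *young* otherwise. Given an integer $\Lambda$, a *tangle* is a nonempty sub-multigraph with at most $\Lambda$ edges and minimum degree at least two.

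**Lemma 1.** *Let $\Lambda=O(\log\log N)$. The following hold w.h.p.*

*(a) There are at most $N^{o(1)}$ tangles, and no young node has degree three or more in a tangle.*

*(b) At most $N^{1+o(1)}$ pairs of nodes are within distance $\Lambda$.*

*(c) Every old node has at least $N^{1/3}$ neighbors, and $\sqrt N/\log N\le d_{\max}\le\sqrt N\log^3N$.*

*Proof.* By (4) and independence, the expected number of copies of a multigraph $F$ with $e(F)$ edges is at most
$$\beta^{e(F)}\prod_{v\in F}\ \sum_{k=1}^Nk^{-\deg_F(v)/2}.$$
The sum is at most $2\sqrt N$ for degree one, and at most $2\log N$ for degree two or more. For degree three or more, its restriction to young nodes is $O(N^{-1/40})$. There are $e^{O(\Lambda\log\Lambda)}$ relevant shapes $F$, and $e^{O((\log\log N)^2)}=N^{o(1)}$. Markov's inequality now gives (a), and also (b) when it is applied to paths.

For old $k$, (3) gives $w_k\ge N^{-1/8-o(1)}$, and moreover $w_1\ge(\log N)^{-1/2}$. The first edges of the nodes in $(N/2,N]$ end at $k$ independently, each with probability at least $w_k/\sqrt{2\eta N}$. On the other hand, the number of edges ending at any given node is a sum of independent indicators with mean at most $2\beta\sqrt N$. Chernoff bounds give (c). □

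## 3. MAIN RESULTS

The estimator has an integer parameter $r$, with $3\le r=O(\log\log N)$, and proceeds in three steps.

**Step 1: powers of $A$.** For $0\le k\le2r+3$ and $n=T-k-1$, estimate $M_k=[A^k]_{\mathcal S}$ by
$$\widehat M_k=\frac1n\sum_{i=1}^n\big[y_{i+k}y_i^\top-y_{i+k+1}y_{i-1}^\top\big]_{\mathcal S}. \tag{6}$$

**Step 2: distances.** From these matrices, compute $\min\{\delta(a,b),2r+2\}$ for all probes $a,b$. This step depends on the policy and is specified in Secs. 3.1 and 3.3.

**Step 3: the graph.** A *name* is a tuple $(a,b,j,j')$ with $a,b\in\mathcal S$, $j,j'\in\{0,\dots,r\}$ and $j+j'=\delta(a,b)$. Its *candidate* is the vector
$$f(s)=\min\big\{r+2,\ \max\{\delta(a,s)-j,\ \delta(b,s)-j'\}\big\},\qquad s\in\mathcal S. \tag{7}$$
The truncated distances of Step 2 determine all names and candidates. The nodes of $\widehat{\mathcal G}$ are the distinct candidates that are maximal in the coordinatewise order. Two of them are joined when their $\ell_\infty$ distance equals one. The probe $a$ is identified with the candidate of $(a,a,0,0)$.

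The running time is polynomial in $N$ and $T$. In the converse statements below, the estimator may be randomized, and it may know all model parameters and the arrival times of the probes.

**Theorem 1 (exact recovery, Laplacian policy).** *Let $\eta\ge3$. There is $C=C(\eta,\xi)$ such that:*

*(i) If $T\ge N^{2\log_\eta\log N+C}$, the estimator above, with a suitable $r$, has zero loss w.h.p.*

*(ii) If the inputs are Gaussian and $T\le N^{2\log_\eta\log N-C}$, every estimator has loss at least $N^{2/3}/8$ w.h.p.*

**Theorem 2 (partial recovery, Laplacian policy).** *Let $\eta\ge2$. There are $c,C>0$, depending only on $\eta$ and $\xi$, such that the following holds for $T=\lceil N^\kappa\rceil$ and $11\le\kappa\le2\log_\eta\log N-C$, where $\kappa$ may depend on $N$.*

*(i) The estimator above, with a suitable $r$, has loss at most $CN\exp(-c\,\eta^{\kappa/2})$ w.h.p.*

*(ii) If the inputs are Gaussian, every estimator has loss at least $N\exp(-C\eta^{\kappa/2})$ w.h.p.*

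**Theorem 3 (exact recovery, Metropolis policy).** *Let $\eta\ge3$ and let $\rho$ be known. If $T\ge N^{12}$, the estimator above, with a suitable $r$, has zero loss w.h.p.*

### 3.1. From Signals to Distances

**Lemma 2.** *Under either policy and for $T\ge N$, w.h.p. all entries of $\widehat M_k-M_k$, for $0\le k\le2r+3$, are at most $N^{3/2}/\sqrt T$ in absolute value.*

*Proof.* Condition on $\mathcal G$ and $\mathcal S$. By symmetry of $A$,
$$\mathbb E\,y_{i+k}y_i^\top=A^k\sum_{m=0}^{i-1}A^{2m}. \tag{8}$$
Hence every summand in (6) has mean $M_k$.

Stack the signals and the inputs over time, so that $y=Hx$ with $\|H\|\le(1-\rho)^{-1}$. Each entry of $n\widehat M_k$ is a quadratic form $x^\top Qx$. Here $Q=H^\top JH$, and $J$ has at most $2n$ nonzero entries, each equal to $\pm1$. Therefore $\|Q\|_F^2\le2n(1-\rho)^{-4}$. Since
$$\operatorname{Var}(x^\top Qx)\le2\,\mathbb E[x_{1,1}^4]\,\|Q\|_F^2,$$
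every entry of $\widehat M_k$ has variance $O(1/T)$. Chebyshev's inequality and a union bound over $O(rN^2)$ entries finish the proof. □

Consider the Laplacian policy with $T\ge N^{2r+5}$. The errors in Lemma 2 are then at most $N^{-r-1}$. The entry $M_k(a,b)$ vanishes for $k<\delta(a,b)$. For $k=\delta(a,b)\le2r+1$, Lemma 1(c) gives
$$M_k(a,b)\ge\mu^{2r+1}\ge N^{-r-1/2-o(1)}.$$
Step 2 returns the least $k\le2r+1$ with $\widehat M_k(a,b)>N^{-r-1}$, and returns $2r+2$ if there is none. W.h.p. the result is correct for all pairs.

### 3.2. From Distances to the Graph

A cycle of the multigraph is *short* if its length is at most $6r+4$. Loops and double edges count as cycles. Let $\mathcal C$ be the set of nodes on short cycles.

Call a node $p$ *exposed* if there are probes $a,b$, both within distance $r$ of $p$, such that every walk from $a$ to $b$ of length at most $4r+4$ visits $p$. We call $a$ and $b$ *witnesses* of $p$. Every probe is exposed, with $a=b=p$.

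**Lemma 3.** *For any graph, if Step 2 is correct, then*
$$\mathcal L(\widehat{\mathcal G},\mathcal G)\le\max\{\text{number of unexposed nodes},\ |\mathcal C|^3\}.$$
*If every node is exposed, the loss is zero.*

*Proof.* Define the *profile* of a node $p$ by $f_p(s)=\min\{r+2,\delta(p,s)\}$ for $s\in\mathcal S$. Say that a name $(a,b,j,j')$ *points at* $p$ if $\delta(a,p)=j$ and $\delta(p,b)=j'$. Every name points at some node, namely a node on a shortest path from $a$ to $b$. By the triangle inequality, its candidate $f$ satisfies $f\le f_p$ for every node $p$ at which it points.

*Profiles of exposed nodes are candidates.* Let $p$ have witnesses $a,b$. A shortest path from $a$ to $b$ has length at most $2r$, so it visits $p$. Thus $(a,b,\delta(a,p),\delta(p,b))$ is a name. We claim that, for every node $q$,
$$\max\{\delta(a,q)-\delta(a,p),\ \delta(b,q)-\delta(b,p)\}\ge\min\{r+2,\delta(p,q)\}. \tag{9}$$
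Otherwise, shortest paths from $a$ to $q$ and from $q$ to $b$ both avoid $p$, and both have length less than $2r+2$. Their concatenation contradicts the definition of witnesses. Applying (9) to the probes shows that the candidate of this name is $f_p$.

*These candidates are maximal.* Suppose that $f_p\le f$, where $f$ has name $(a',b',j,j')$. Since $f(a')=j$ and $f(b')=j'$, we get $\delta(a',p)\le j$ and $\delta(p,b')\le j'$. Both are equalities because $j+j'=\delta(a',b')$. So the name points at $p$, and $f\le f_p$.

*Their adjacencies are correct.* Let $p\ne q$ be exposed. By (9), one of the witnesses $s$ of $p$ satisfies
$$f_q(s)\ge f_p(s)+\min\{2,\delta(p,q)\}.$$
Also $\|f_p-f_q\|_\infty\le\delta(p,q)$. Thus $f_p\neq f_q$, and $\|f_p-f_q\|_\infty=1$ exactly when $p$ and $q$ are adjacent. It follows that $\widehat{\mathcal G}$ contains an induced copy of the subgraph of exposed nodes, with the probes correctly identified.

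*Few other candidates are maximal.* If a name points at an exposed node $p$, its candidate is either equal to $f_p$ or not maximal. This proves the last assertion of the lemma. It remains to count the candidates whose names point at an unexposed node $p$.

Fix such a name, and a shortest path $P$ from $a$ to $b$ through $p$. We use the following observation.

> (∗) If a walk from $a$ to $b$ of length at most $4r+4$ avoids a node $u$ of $P$, then $u$ and both of its neighbors on $P$ belong to $\mathcal C$.

Indeed, the walk contains a segment that joins the part of $P$ before $u$ to the part after $u$, and that meets $P$ only at its ends. Together with $P$, this segment yields a cycle of length at most $6r+4$ through the three nodes.

Since $p$ is unexposed, (∗) gives $p\in\mathcal C$. Let $u$ and $v$ be the first and last nodes of $P$ in $\mathcal C$. Put
$$\begin{aligned}F(s)&=\max\{\delta(a,s)-\delta(a,p),\ \delta(b,s)-\delta(b,p)\},\\ F'(s)&=\max\{\delta(u,s)-\delta(u,p),\ \delta(v,s)-\delta(v,p)\}.\end{aligned}$$
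The triangle inequality gives $F\le F'$. Suppose that $F(s)<\min\{r+2,F'(s)\}$ for some $s$. By symmetry, we may assume that $F'(s)=\delta(u,s)-\delta(u,p)$. Then
$$\delta(a,s)<\delta(a,u)+\delta(u,s),\qquad\delta(b,s)<\delta(b,u)+\delta(u,s),$$
and both left-hand sides are less than $2r+2$. Shortest paths from $a$ to $s$ and from $s$ to $b$ therefore form a walk that avoids $u$ and has length at most $4r+4$. By (∗), the predecessor of $u$ on $P$ is in $\mathcal C$, a contradiction.

Hence the candidate equals $\min\{r+2,F'\}$, which is determined by $(u,p,v)\in\mathcal C^3$. Deleting these candidates from $\widehat{\mathcal G}$, and the unexposed nodes from $\mathcal G$, proves the bound. □

**Lemma 4.** *Let $\eta\ge2$ and $\theta=(1-\xi)^{\eta^{r-3}}$. W.h.p., $|\mathcal C|\le N^{o(1)}$ and at most $3N\theta+N^{o(1)}$ nodes are unexposed. If $\eta\ge3$ and $\theta\le N^{-2}$, then w.h.p. every node is exposed.*

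*Proof.* Fix a multigraph satisfying Lemma 1 with $\Lambda=18r+12$. Short cycles are tangles, so they contain at most $N^{o(1)}$ nodes and edges in total.

Let $p$ be any node if $\eta\ge3$, and any node outside $\mathcal C$ if $\eta=2$. We construct sets $\mathcal B_1,\mathcal B_2$, each of $\eta^{r-3}$ nodes within distance $r$ of $p$, such that every walk from $\mathcal B_1$ to $\mathcal B_2$ of length at most $4r+4$ visits $p$.

If $p$ is old, it has $N^{1/3}-N^{o(1)}$ neighbors joined to it by edges on no short cycle. Any two disjoint sets of $\eta^{r-3}$ such neighbors will do.

Let $p$ be young. We claim that $p$ sends an edge $pq_1$ that lies on no short cycle, and another edge $pq_2$ that is not a loop. This is clear if $p\notin\mathcal C$. Otherwise $\eta\ge3$. If three of the edges sent by $p$ lay on short cycles, or if two were loops, the union of those cycles would be a tangle in which $p$ has degree at least three. Lemma 1(a) excludes this, which proves the claim. Note that $q_1\ne q_2$ and $q_1,q_2<p$.

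For $i=1,2$, explore from $q_i$ in breadth-first order for $r-2$ steps, following only the edges sent by the current node. Indices never increase, so the exploration avoids $p$. There are two cases.

- If the exploration reaches an old node, choose $\mathcal B_i$ among the neighbors of that node other than $p$.
- Otherwise, at most one explored edge fails to discover a new node. Indeed, two such edges, together with the tree paths from $q_i$ to their endpoints, would form a connected subgraph with more edges than nodes and at most $4r$ edges. Pruning its leaves would give a tangle with a young node of degree at least three. So the last level has at least $\eta^{r-2}-\eta^{r-3}\ge\eta^{r-3}$ nodes, and we choose $\mathcal B_i$ there.

In both cases, every node of $\mathcal B_i$ is joined to $q_i$ by a path of length at most $r-1$ that avoids $p$. A walk from $\mathcal B_1$ to $\mathcal B_2$ of length at most $4r+4$ avoiding $p$ would therefore put $pq_1$ on a short cycle. This completes the construction.

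Now reveal $\mathcal S$. The node $p$ is exposed unless $\mathcal S$ misses $\mathcal B_1$ or $\mathcal B_2$, an event of probability at most $2\theta$. A union bound proves the last assertion.

In general, let $X$ count the nodes $p$ for which this event occurs. The events for two nodes at distance greater than $2r$ are independent. By Lemma 1(b), $\mathbb EX\le2N\theta$ and $\operatorname{Var}X\le\theta N^{1+o(1)}$. Chebyshev's inequality gives, w.h.p.,
$$X\le2N\theta+(N\theta)^{1/2}N^{o(1)}\le3N\theta+N^{o(1)}.$$
Adding $|\mathcal C|$ accounts for the nodes excluded when $\eta=2$. □

*Proof of Theorems 1(i) and 2(i).* For Theorem 1(i), take the least $r$ with $\theta\le N^{-2}$. Then $r=\log_\eta\log N+O(1)$, and the condition $T\ge N^{2r+5}$ of Sec. 3.1 holds for a suitable $C$. Lemmas 3 and 4 give zero loss.

For Theorem 2(i), take $r=\lfloor(\kappa-5)/2\rfloor\ge3$. The same lemmas bound the loss by $3N\theta+N^{o(1)}$, and $\theta\le\exp(-c\,\eta^{\kappa/2})$ for small $c$. Since $\eta^{\kappa/2}\le\log N$, taking $c\le1/2$ also absorbs the term $N^{o(1)}$. □

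### 3.3. The Metropolis Policy

Metropolis weights are small only at nodes of large degree, but a shortest path may cross many such nodes. We first gain access to these nodes and then measure distances piece by piece. Let $\mathcal K$ consist of $\mathcal S$ and of every latent node that is the only latent neighbor of some probe.

**Lemma 5.** *W.h.p., every node outside $\mathcal K$ has degree at most $\log^6N$.*

*Proof.* Suppose first that $w_\ell\le(\log N)^5/\sqrt N$. The expected number of edges ending at $\ell$ is at most $w_\ell\sum_{j\le\eta N}\Gamma_j^{-1/2}=O((\log N)^{11/2})$. By a Chernoff bound, w.h.p. all such nodes have degree at most $\log^6N$.

Let $\mathcal W$ consist of the last $n_0=\lfloor N/\log^3N\rfloor$ nodes. By (4), every node with $w_\ell>(\log N)^5/\sqrt N$ lies outside $\mathcal W$. Also by (4), the expected number of edges with both ends in $\mathcal W$ is $O(\beta n_0^2/N)=o(n_0)$. Hence w.h.p. at least $\xi n_0/2$ probes in $\mathcal W$ touch no such edge. No edge ends at any of these probes. W.h.p. there are also at least $cN$ plain probes outside $\mathcal W$.

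Condition on $\Gamma$, on $\mathcal S$, and on which edges end in $\mathcal W$ and where. The remaining edges are still independent, and their probabilities of ending at nodes outside $\mathcal W$ have not decreased. Fix a latent node $\ell$ with $w_\ell>(\log N)^5/\sqrt N$. By (5), each of the probes found above sends its first edge to $\ell$ and all its other edges to probes with probability at least
$$cw_\ell/\sqrt N\ge c(\log N)^5/N.$$
These events are independent, and any one of them puts $\ell$ in $\mathcal K$. They all fail with probability at most $\exp(-c\log^2N)$. A union bound over $\ell$ finishes the proof. □

*Proof of Theorem 3.* Choose $r$ as in Theorem 1(i). By Lemmas 3 and 4, it suffices to implement Step 2. Lemma 2 gives the matrices $M_k$ with entrywise error at most $N^{-9/2}$, and hence with operator-norm error at most $N^{-7/2}$.

*Finding $\mathcal K$.* For $s\in\mathcal S$, let $z_s$ be column $s$ of $A$ with the entries in $\mathcal S$ set to zero. Let $e_s$ denote a coordinate vector. For $s,t\in\mathcal S$,
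$$\begin{aligned}\|z_s\|_1&=\rho-\textstyle\sum_{t'\in\mathcal S}M_1(t',s),\\ z_s^\top A^ke_t&=(M_{k+1}-M_1M_k)(s,t),\\ z_s^\top A^kz_t&=(M_{k+2}-M_1M_{k+1}-M_{k+1}M_1+M_1M_kM_1)(s,t).\end{aligned}$$
For $k\le2r+1$, all these numbers are thus known up to $O(N^{-7/2})$.

The nonzero entries of $z_s$ are at least $\rho/d_{\max}\ge N^{-1/2-o(1)}$. Therefore $z_s^\top z_t$ and $\|z_s\|_1^2-\|z_s\|_2^2$ are each either zero or at least $N^{-1-o(1)}$. Comparing their estimates with $N^{-5/4}$ identifies the probes with exactly one latent neighbor, and tells which of them share that neighbor.

For such a probe, $z_s/\|z_s\|_2$ is the coordinate vector of its latent neighbor. Choose one probe for each node of $\mathcal K\setminus\mathcal S$ and normalize the inner products above. This gives $[A^k]_{\mathcal K}$, for $k\le2r+1$, with entrywise error at most $N^{-5/2+o(1)}$. The operator-norm error is at most $\varepsilon=N^{-3/2+o(1)}$.

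*Splitting the paths.* For $a,b\in\mathcal K$, let $V_k(a,b)$ be the total $A$-weight of the $k$-step walks from $a$ to $b$ whose intermediate nodes lie outside $\mathcal K$. Steps that stay in place are allowed. Decomposing a walk at its first return to $\mathcal K$ gives
$$V_k=[A^k]_{\mathcal K}-\sum_{j=1}^{k-1}V_j\,[A^{k-j}]_{\mathcal K}.$$
We have $0\le V_j\le[A^j]_{\mathcal K}$ entrywise, so $\|V_j\|\le1$. If this recursion is run on the estimates, its operator-norm errors satisfy $\varepsilon_k\le k\varepsilon+2\sum_{j<k}\varepsilon_j$. By induction, $\varepsilon_k\le4^k\varepsilon=N^{-3/2+o(1)}$.

Consider a path of length $k\le2r+1$ between two nodes of $\mathcal K$, with no interior node in $\mathcal K$. Its first and last edges have weight at least $N^{-1/2-o(1)}$. By Lemma 5, its other edges have weight at least $\rho/\log^6N$. So the path contributes at least $N^{-1-o(1)}$ to $V_k$.

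Join $a,b\in\mathcal K$ by an auxiliary edge of length $k\le 2r+1$ whenever the estimate of $V_k(a,b)$ exceeds $N^{-5/4}$. Every auxiliary edge satisfies $\delta(a,b)\le k$. Conversely, every shortest path of length at most $2r+1$ between probes splits, at its nodes in $\mathcal K$, into paths that are all detected. The auxiliary distances, truncated at $2r+2$, are therefore the required ones. □

### 3.4. The Converse

**Proposition 1.** *Consider the Laplacian policy with Gaussian inputs and $\eta\ge2$. There is $C_1=C_1(\eta,\xi)$ such that, for integers $h\ge2$ with $C_1\eta^h\le\frac13\log N$ and for $T\le N^{2h-4}$, every estimator has loss at least $\frac18N\exp(-C_1\eta^h)$ w.h.p.*

*Proof.* We find many deep latent trees and permute edges among their roots. The permutation preserves the probability of the graph and is invisible in the data, but it changes the topology.

*(1) There are many deep trees.* Choose disjoint intervals $\mathcal I_0,\dots,\mathcal I_{h+1}$ in $(N/2,N]$, each lying to the left of the preceding one, with
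$$|\mathcal I_t|=\Big\lfloor\frac N{4(h+2-t)^2}\Big\rfloor.$$
W.h.p. each $\mathcal I_t$ contains at least $c|\mathcal I_t|$ plain nodes, and we include this in the conditioning on $\Gamma$.

A *pocket* is a complete $\eta$-ary tree, with levels $0,\dots,h+1$, such that:

- the nodes of level $t$ are plain and lie in $\mathcal I_t$;
- the tree edges are the edges sent by the nodes of levels $0,\dots,h$;
- no other edge of the multigraph ends at a node of the tree;
- levels $0,\dots,h-1$ are latent, and levels $h$ and $h+1$ are probed.

Distinct pockets are disjoint. Indeed, tracing incoming edges backward from any node of a pocket leads to its root, and the root determines the pocket.

Let $Z$ be the number of pockets, and let $m=\sum_{t\le h+1}\eta^t\le2\eta^{h+1}$ be their common size. Label the positions in the tree by the order in which edges are sent. There are at least $\prod_t(c|\mathcal I_t|/2)^{\eta^t}$ ways to fill these positions with distinct plain nodes. By (5), each choice forms a pocket with probability at least
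$$(3\eta N)^{-(m-1)}\Big(1-\frac{3m}{\eta N}\Big)^{\eta N}\min\{\xi,1-\xi\}^m.$$
Since $\sum_t\eta^t\log(h+2-t)=O(\eta^h)$, it follows that
$$\mathbb EZ\ge N\exp(-C_1\eta^h)\ge N^{2/3}$$
for a suitable $C_1=C_1(\eta,\xi)$.

Given $\Gamma$, the count $Z$ is a function of $(\eta+1)N$ independent variables: the edge endpoints and the probing indicators. Changing an endpoint can destroy only the pockets containing the sender or the new endpoint. Changing an indicator can destroy at most one pocket. By symmetry, either change alters $Z$ by at most two. The bounded differences inequality [17] gives $\mathbb P[Z<\mathbb EZ/2]\le\exp(-cN^{1/3})$. Thus, w.h.p.,
$$Z\ge\tfrac12N\exp(-C_1\eta^h)\qquad\text{and}\qquad d_{\max}\ge\sqrt N/\log N. \tag{10}$$

*(2) A uniformly random permutation.* Let $v_1<\dots<v_Z$ be the roots, and let $u_1<\dots<u_Z$ be the endpoints of their first edges. The first edge of $v_i$ ends at $u_{\pi(i)}$ for some permutation $\pi$.

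Replacing $\pi$ by any other permutation produces pockets with the same roots. By disjointness, it creates no further pocket. It preserves all degrees. It also preserves the conditional probability of the configuration, because the numerator $\prod_iw_{u_{\pi(i)}}$ does not depend on $\pi$.

Condition on $\Gamma$, $\mathcal S$, the two sets $\{v_i\}$ and $\{u_i\}$, and all the other edges. Then $\pi$ is uniform. The event (10) is determined by this conditioning, and we assume that it holds. Write $\mathcal G_\pi$ for the resulting graph.

*(3) The data carry almost no information about $\pi$.* Let $A$ and $A'$ correspond to two permutations. Their difference has at most $4Z$ nonzero entries. Each equals $\pm\mu$ and is indexed by nodes of levels zero and one.

Put $\zeta=\rho^{-1/2}>1$, and let $p$ be a node of level zero or one. Before a walk from $p$ can reach $\mathcal S$, it must change position at least $h-1$ times. Its first $h-1$ moves start at latent pocket nodes, whose degree is at most $\eta+1$. Decompose the walk at these moves, and recall that the diagonal entries and the row sums of $A$ are at most $\rho$. This gives
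$$\sum_{k\ge0}\zeta^k\sum_{s\in\mathcal S}A^k(p,s)\le\frac1{1-\sqrt\rho}\left(\frac{\zeta(\eta+1)\mu}{1-\sqrt\rho}\right)^{h-1}. \tag{11}$$
The same bound holds for $A'$.

Let $\Delta_k=\sum_{a,b\in\mathcal S}|A^k(a,b)-A'^k(a,b)|$. Combining (11) with the identity
$$A^k-A'^k=\sum_{j=0}^{k-1}A^j(A-A')A'^{\,k-1-j}$$
and with $\mu\le(\log N)/\sqrt N$, we obtain
$$\sum_k\zeta^k\Delta_k\le N(C\mu)^{2h-1}\le N^{3/2-h+o(1)}.$$

Let $\Sigma$ and $\Sigma'$ be the covariance matrices of the entire observed records. By (8), a block of $\Sigma-\Sigma'$ at lag $j$ has Frobenius norm at most $\sum_{k\ge j}\Delta_k$. There are at most $2T$ blocks at each lag. Since $k+1\le C\zeta^k$,
$$\|\Sigma-\Sigma'\|_F\le\sqrt{2T}\sum_k(k+1)\Delta_k\le N^{-1/2+o(1)}.$$

The linear map from the full record $y$ to the inputs $x_i=y_i-Ay_{i-1}$ has norm at most two. Hence the covariance of the full record is at least $I/4$, and so is its principal submatrix $\Sigma$. The eigenvalues $\nu_j$ of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ therefore satisfy $\sum_j(\nu_j-1)^2=o(1)$. The Kullback-Leibler divergence between the two Gaussian laws is
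$$\tfrac12\sum_j(\nu_j-1-\log\nu_j)=o(1).$$
By Pinsker's inequality, their total variation distance is $o(1)$, uniformly over the two permutations.

*(4) Different permutations give distant graphs.* Suppose that $\pi(i)\ne\pi'(i)$. Choose a level-$h$ probe in the subtree of $u_{\pi(i)}$, and another in the subtree reached by the second edge of $v_i$. In $\mathcal G_\pi$, these probes are joined by a path whose interior consists of latent nodes of the pocket of $v_i$.

In $\mathcal G_{\pi'}$, the two probes belong to different pockets. A level-$h$ probe has no latent neighbor outside its pocket, and neither does a latent pocket node. So no path with latent interior joins them in $\mathcal G_{\pi'}$. To make the graphs isomorphic, a node of the pocket of $v_i$ must therefore be deleted from $\mathcal G_\pi$. Thus
$$\mathcal L(\mathcal G_\pi,\mathcal G_{\pi'})\ge|\{i:\pi(i)\ne\pi'(i)\}|.$$

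Two independent uniform permutations agree in one position on average. By the triangle inequality for $\mathcal L$ and Markov's inequality, every fixed graph $\mathcal H$ satisfies
$$\mathbb P\big[\mathcal L(\mathcal H,\mathcal G_\pi)\le Z/4\big]^2\le\mathbb P\big[\mathcal L(\mathcal G_\pi,\mathcal G_{\pi'})\le Z/2\big]\le2/Z.$$
By (3) of this proof, replacing the data by data generated from one fixed permutation changes the success probability of an estimator by $o(1)$. After this replacement, its output is independent of $\pi$. Its loss is therefore at most $Z/4$ with probability at most $o(1)+\sqrt{2/Z}=o(1)$. The bound (10) completes the proof. □

*Proof of Theorems 1(ii) and 2(ii).* For Theorem 1(ii), take the largest $h$ allowed in Proposition 1, which is $\log_\eta\log N-O(1)$. For Theorem 2(ii), take $h=\lceil\kappa/2\rceil+3$, which is allowed when the constant $C$ in the theorem is large enough. □

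## 4. ILLUSTRATIVE EXAMPLES

The first example shows why Step 3 keeps only maximal candidates. Let latent nodes $p_1,p_2,p_3,p_4$ form a square, and attach a pendant probe $a_i$ to each $p_i$. The name $(a_1,a_3,2,2)$ points at both $p_2$ and $p_4$. In the coordinates $(a_1,a_2,a_3,a_4)$, its candidate is $(2,1,2,1)$, which describes no node of the graph. The name $(a_2,a_1,1,2)$ uses witnesses of $p_2$ and yields the true profile $(2,1,2,3)$. This profile dominates the false candidate, which is discarded. The estimator never has to detect the square.

The second example explains the restriction $\eta\ge3$ for exact recovery. Take a hexagon whose nodes are alternately probed and latent. Its probes are at mutual distance two, as are the leaves of a three-pointed star with a latent center. Distances alone cannot distinguish these graphs, and the latent nodes of the hexagon are not exposed. For $\eta\ge3$, Lemma 4 excludes unexposed nodes. For $\eta=2$, with the same choice of $r$, our argument gives loss at most $N^{o(1)}$ but does not give zero loss.

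Finally, consider the cost of a prescribed accuracy under the Laplacian policy with Gaussian inputs. By Theorem 2, losing at most a small fixed fraction $\epsilon$ of the nodes requires, and is possible with, $N^\kappa$ samples for
$$\kappa=2\log_\eta\log(1/\epsilon)+O(1).$$
The probing probability $\xi$ affects only the additive constant.

## 5. CONCLUSION

For $\eta\ge3$, the signals at any fixed fraction of randomly chosen nodes suffice to reconstruct an entire BR graph. For the Laplacian policy with Gaussian inputs, we determined the sample exponent up to an additive constant, both for exact recovery and, for all $\eta\ge2$, for recovery of a prescribed fraction of the nodes. The exponent for exact recovery diverges like $2\log_\eta\log N$, whereas the Metropolis policy permits exact recovery from polynomially many samples. The choice between two standard combination policies therefore decides whether the complete topology can be learned at polynomial cost.

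The additive constants and the exponent $12$ have not been optimized. Exact recovery for $\eta=2$, the optimal Metropolis exponent, and nonsymmetric combination matrices are not settled here.
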